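# RoPE Is a Cascade: How a Head Rotates Determines How It Must Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE) improves when each attention head learns its own frequencies and its own length-dependent scaling factor, but it has not been known how the two are related. We prove an invariance principle that connects them. Fix any query, any sequence of keys and any spectrum, and perturb the frequencies slightly. The log-partition function of the head then agrees with that of a random cascade, in which each rotary plane draws an independent angle about once per wavelength. The error is optimal up to logarithmic terms. For keys scattered around a common mean, we solve the cascade in closed form. This gives the attention mass at every distance and the effective length of the head, also when the head dimension is only logarithmic in the context length $L$. Heads with identical queries, keys and scale can have effective lengths that differ by a power of $L$. For wide heads under base rescaling, the spectrum determines the exponent in the schedule $(\ln L)^\gamma$, and every $\gamma>1/2$ occurs.

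## 1 Introduction

Most large language models encode position with RoPE (Su et al., 2021). Their context is extended by changing two things: the rotation frequencies and the factor that multiplies the logits (Peng et al., 2023). Wang et al. (2026) introduced AdaRoPE, which learns both separately for each head. They argue that heads using different frequencies are diluted differently by a long context, so that no single scale suits them all. Two obstacles have kept this argument from becoming a theorem.

First, the spectrum drops out of the available limits. Wang et al. send the head dimension to infinity at a fixed base, and the frequencies survive only in a correction term. Bruno et al. (2026) fix the dimension, and in their model RoPE changes a constant but not the critical exponent. Neither limit describes a head whose wavelengths range over all scales up to the context length.

Second, these analyses need a stochastic model of the keys. The keys of a real head are produced by earlier layers and can depend on one another in any way.

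Head-wise frequencies suggest a way past both obstacles. When a head has frequencies of its own, its query and keys are computed without reference to them. We can therefore hold the whole input fixed and take all the randomness from a small perturbation of those frequencies. We obtain three results.

- **An Invariance Principle for Every Input.** A rotary head has the same partition function as a cascade of independent rotations, up to a nearly optimal error (Theorem 1). No distribution is assumed for the keys.
- **An Exact Law for Attention Dilution.** For Gaussian keys around an arbitrary mean, we find the exponent of the attention mass at each distance, on both sides of every freezing transition (Theorem 2).
- **Scaling Determined by Rotation.** For heads with equal amplitudes and no recency bias, the curve from scale to effective length and the convex envelope of the spectrum determine each other (Corollary 3). We derive head-specific schedules for context extension and an optimality property of YaRN's frequency rule (Corollary 4).

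## 2 Preliminaries and Related Work

### 2.1 Rotary Heads

A head of dimension $d$ has $m=d/2$ rotary planes. The context length $L$ is a power of two, and $N=\ln L$. We index tokens by their lag $t\in\{1,\dots,L-1\}$ behind the query. Reading each plane as $\mathbb C$, the logits are

$$s_t=y_t+\operatorname{Re}\sum_{f=1}^m c_{t,f}\,e^{\mathrm i\theta_f t},\qquad c_{t,f}=d^{-1/2}\,q_f\,\overline{k_{t,f}}. \tag{1}$$

The real numbers $y_t$ collect any additive bias.

A *spectrum* is a list of nominal frequencies $\bar\theta_f=e^{-u_f}$ with $u_f\in[0,\infty]$. Standard RoPE has equally spaced $u_f$, and an unrotated plane has $u_f=\infty$. Throughout, the actual frequencies are independent, with

$$\theta_f\sim\operatorname{Unif}\big[\bar\theta_f,(1+\eta)\bar\theta_f\big],\qquad 0<\eta\le1. \tag{2}$$

The perturbation can be very small. For instance, $\eta=N^{-10}$ is allowed.

### 2.2 Attention Scaling

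For a scaling factor $\lambda>0$ and a set $S$ of lags, let $Z_S(\lambda)=\sum_{t\in S}e^{\lambda s_t}$. We omit $S$ when it is the whole context. The attention weights are $\alpha_t=e^{\lambda s_t}/Z(\lambda)$. Following Wang et al. (2026), the *effective length* of order $\beta\ne1$ is $\mathcal E_\beta=(\sum_t\alpha_t^\beta)^{1/(1-\beta)}$. Equivalently,

$$\ln\mathcal E_\beta=\frac{\beta\ln Z(\lambda)-\ln Z(\beta\lambda)}{\beta-1}. \tag{3}$$

It is nonincreasing in $\beta>0$, and $\ln\mathcal E_1$ is the Shannon entropy.

Different models of the logits give different critical scales. The scale is $\sqrt{\ln L}$ for Gaussian logits (Giorlandino and Goldt, 2025; Wang et al., 2026), $\ln L$ for equicorrelated tokens (Chen et al., 2025), and a power of $L$ for keys on a fixed sphere (Bruno et al., 2026). Hayase and Karakida (2026) express the critical scale of any given row of logits through its gaps. Our question is which rows a given spectrum produces.

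## 3 Theoretical Analysis of Rotation Frequencies

**Problem Setup.** Fix arbitrary $c_{t,f}$ and $y_t$, a spectrum, and $\lambda$. Let

$$V=\lambda^2\max_t\sum_f|c_{t,f}|^2,$$

and let $\Lambda$ be a power of two with

$$\Lambda\ge\max\Big\{64,\ m,\ N,\ \eta^{-1},\ \lambda\max_t\sum_f|c_{t,f}|\Big\}.$$

The main case of interest is $V=O(N)$ with $\Lambda$ a power of $N$. It includes logits of bounded variance under random phases, scaled by $\sqrt{\ln L}$. It also includes $\ln L$ scaling of inner products of unit vectors spread evenly over $m\gtrsim\ln L$ planes.

**Definition 1 (Cascade head).** Let $\ell_f$ be the smallest power of two that is at least $1/\bar\theta_f$. Plane $f$ is *mixed* at lag $t$ if $t\ge\Lambda^3\ell_f$. The cascade head is obtained from (1) by replacing the angle $\theta_ft$ with $U_{f,\lfloor t/\ell_f\rfloor}$ whenever $f$ is mixed at $t$. The $U_{f,j}$ are uniform angles, independent of each other and of the frequencies. We write $Z^{\rm c}_S$ and $\mathcal E^{\rm c}_\beta$ for its partition function and effective lengths.

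The blocks of lengths $\ell_f$ are nested, so they form a tree. The rotary head has only $m$ random parameters, while the cascade draws a new one for each block.

**Theorem 1 (Cascade principle).** *There is an absolute constant $C$ such that, for every input, spectrum, scale and nonempty set $S$ of lags, with probability at least $1-\Lambda^{-2}$,*

$$\big|\ln Z_S(\lambda)-\ln Z^{\rm c}_S(\lambda)\big|\le\epsilon:=C\big(\sqrt{V\ln\Lambda}+\ln\Lambda\big).$$

The proof is in Appendix B.1.

**Corollary 1 (Consequences for arbitrary keys).**

1. *If $V=O(N)$ and $\Lambda=N^{O(1)}$, then for each fixed $\beta\neq1$, with probability tending to one, $|\ln\mathcal E_\beta-\ln\mathcal E_\beta^{\rm c}|=O(\sqrt{N\ln N})$.*
2. *Lower the nominal frequencies of any planes, keeping those planes mixed at every lag in $S$. With probability at least $1-\Lambda^{-2}$, this raises $\ln Z_S$ by at most $\epsilon$.*

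By the first part, the two heads have the same effective length up to a factor $L^{o(1)}$. By the second, slowing planes that still rotate many times cannot appreciably strengthen a set of distractors, whatever the text.

**Remark 1 (Sharpness).** An error of order $\sqrt V$ is unavoidable. If $S$ is a single lag at which all planes are mixed, the two logarithms are independent and can each have variance about $V/2$.

The input must also be fixed before the frequencies are drawn. Otherwise $c_{t,f}=e^{-\mathrm i\theta_ft}$ undoes the rotation. With $y_t=0$, $\lambda=1$ and $m\asymp N$ mixed planes, the two sides then differ by order $N$.

## 4 Theoretical Analysis of the Scaling Factor

### 4.1 Attention Mass at Every Distance

**Problem Setup.** The query is arbitrary. Each key is an arbitrary common vector plus i.i.d. isotropic Gaussian noise. By rotation invariance of the noise,

$$s_t=\sigma g_t+\sum_fA_f\cos(\theta_ft+\varphi_f), \tag{4}$$

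where $A_f,\sigma\ge0$ and the $g_t$ are standard normal, independent of each other and of the frequencies. Given the query, the correlated Gaussian model of Wang et al. (2026) is the case $\varphi_f=0$. The background of their needle task is the case $\sigma=0$.

For a uniform angle $U$, put

$$\psi(a)=\ln\mathbb Ee^{a\cos U},\qquad D(a)=a\psi'(a)-\psi(a),\qquad G(a)=a-\psi(a).$$

Here $D(a)$ is the relative entropy of the angle tilted by $e^{a\cos U}$. Both $D$ and $G$ are increasing bijections of $(0,\infty)$, and $D\le G$. As $a\to0$, we have $D(a)\sim a^2/4$ and $G(a)\sim a$. As $a\to\infty$, both equal $\frac12\ln a+O(1)$.

Define

$$H_\tau(u)=\max\Big\{0,\ \max_{0\le v\le u}\Big[v-\frac{\tau^2\sigma^2}2-\sum_{u_f<v}D(\tau A_f)\Big]\Big\}, \tag{5}$$

$$\Phi_\lambda(u)=u+\lambda\sum_{u_f\ge u}A_f\cos\varphi_f+\lambda\int_0^\lambda\frac{u-H_\tau(u)}{\tau^2}\,d\tau. \tag{6}$$

To read (5), note that a block of $e^v$ tokens offers entropy $v$. Only the noise and the planes that turn within the block can reduce it.

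**Theorem 2 (Exact dilution law).** *Suppose $\lambda^2(\sigma^2+\sum_fA_f^2)\le KN$ and $\ln\Lambda\le\sqrt N$. Let $\omega$ be the largest value of $\lambda\sum_{u_f\in J}A_f$ over real intervals $J$ of length $\ln\Lambda$. With probability at least $1-4/\Lambda$, for every power of two $T<L$,*

$$\ln Z_{[T,2T)}(\lambda)=\Phi_\lambda(\ln T)+O_K(N^{3/4}+\omega),$$

*and*

$$\ln Z(\lambda)=\max_{0\le u\le N}\Phi_\lambda(u)+O_K(N^{3/4}+\omega).$$

The proof is in Appendix B.2. The term $\omega$ measures how much amplitude sits at a single scale. It is $O(\ln\Lambda)$ for a geometric spectrum with $m\asymp N$, base $L^{\Theta(1)}$ and bounded $\lambda A_f$.

**Remark 2 (Retrieval threshold).** Add a needle token with scaled logit $x$. It receives weight $e^x/(e^x+Z)$. So $\max_u\Phi_\lambda(u)$ is the logit it must exceed to be retrieved, up to the stated error.

### 4.2 Effective Length

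We now let $L\to\infty$ with $\lambda$ fixed, absorbing any growing factor into $A_f$ and $\sigma$. Limits are in probability. A sequence of heads is *regular* if:

- $m$ and $1/\eta$ are $N^{O(1)}$;
- $\sigma^2+\sum_fA_f^2=O(N)$;
- $\sum_{u_f\in J}A_f=o(N)$ uniformly over intervals $J$ of length $\ln N$.

It is *neutral* if $\sum_{u_f<u}A_f\cos\varphi_f=o(N)$ uniformly in $u\le N$. This means that it has no recency bias, as when $\varphi_f=\pi/2$. It is *aligned* if all $\varphi_f=0$.

**Corollary 2 (Entropy formula).** *A regular neutral head satisfies*

$$\ln\mathcal E_1=H_\lambda(N)+o(N),\qquad \ln\mathcal E_\beta=\frac{\beta\lambda}{\beta-1}\int_\lambda^{\beta\lambda}\frac{H_\tau(N)}{\tau^2}\,d\tau+o(N)\quad(\beta\ne1).$$

When the $A_f$ are negligible and $H_\tau>0$ on the range of integration, this reduces to $N-\beta\lambda^2\sigma^2/2$. That is the exponent in Theorems 4 and 5 of Wang et al. (2026).

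To isolate the spectrum, call a head *flat* if $\sigma=0$, $A_f=1$, $u_f\le N$, $1/\eta=N^{O(1)}$, and

$$N^{-1}\#\{f:u_f<xN\}\to\nu(x)\quad(0\le x\le1),\qquad m/N\to\nu(1),$$

for a continuous *profile* $\nu$. Flat heads are regular. The geometric spectrum with base $L$ has $\nu(x)=\kappa x$, where $\kappa=\lim m/N$.

**Corollary 3 (Duality of rotation and scale).**

1. *For a flat neutral head, $\mathcal E_1=L^{\chi(\lambda)+o(1)}$, where*
$$\chi(\lambda)=\max_{0\le x\le1}\,[x-D(\lambda)\nu(x)].$$
2. *Two flat neutral heads have the same function $\chi$ if and only if their profiles have the same greatest convex minorant.*
3. *For a flat aligned head, suppose $x-G(\lambda)\nu(x)$ has a unique maximizer $x_*\in[0,1]$. Then all but $o(1)$ of the attention lies at lags $L^{x_*+o(1)}$. We call $L^{x_*}$ the span.*

For example, take $\kappa D(\lambda)=1$. The profile $\kappa x$ gives effective length $L^{o(1)}$, while $\kappa x^2$ gives $L^{1/4+o(1)}$. The two heads have the same query, keys and scale.

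**Remark 3 (The three critical scales).** For $\nu(x)=\kappa x$, a neutral head collapses at $D(\lambda)=1/\kappa$ and an aligned head at $G(\lambda)=1/\kappa$. As $\kappa\to\infty$, the first condition says that the logit standard deviation $\lambda\sqrt{m/2}$ is asymptotic to $\sqrt{2\ln L}$. The second says that the peak logit $\lambda m$ is asymptotic to $\ln L$. As $\kappa\to0$, both give $\ln\lambda\sim(2/m)\ln L$. The three types of law in Section 2.2 thus appear as limits of one formula.

**Remark 4 (Implication for learned frequencies).** With the geometric profile, the span exponent jumps from $1$ to $0$ as $\lambda$ grows. With $\nu(x)=\kappa x^p$ and $p>1$, it passes through every value in $(0,1]$. Changing the spectrum lets the scale select intermediate spans.

### 4.3 Context Extension

**Problem Setup.** A head has scale $\lambda_0$ at length $L_0=e^{N_0}$. We freeze its query and key distribution and extend it to length $L$, where $N/N_0\to r>1$. We consider two frequency rules.

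- *Base rescaling* multiplies every $u_f$ by $N/N_0$. For standard RoPE, this raises the base to that power.
- The *by-parts rule* leaves planes with $u_f<N_0$ unchanged and divides the other frequencies by $L/L_0$. This is YaRN with its ramp replaced by a step.

**Corollary 4 (Head-specific extension rules).**

1. *Apply base rescaling to a flat head whose profile at length $L_0$ is $\kappa x^p$, with $p>1$. If the head is neutral and $p\kappa D(\lambda_0)>1$, then $\mathcal E_1$ is preserved up to $L^{o(1)}$ exactly when*
$$D(\lambda)=r^pD(\lambda_0).$$
*If it is aligned and $p\kappa G(\lambda_0)>1$, then its span is preserved up to $L^{o(1)}$ exactly when*
$$G(\lambda)=r^pG(\lambda_0).$$
2. *Take a regular head with all $\varphi_f=\pi/2$. Consider regular extensions that raise no frequency and that send every $u_f\ge N_0$ to a value at least $N$. At every fixed $\lambda$, the by-parts rule minimizes $\ln\mathcal E_1$ among them, up to $o(N)$. In terms of the original spectrum, the minimum is*
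$$\max\Big\{H_\lambda(N_0),\ N-\frac{\lambda^2\sigma^2}{2}-\sum_{u_f<N_0}D(\lambda A_f)\Big\}.$$

Corollaries 2–4 are proved in Appendix B.3.

**Remark 5 (Implication for AdaScale).** Two heads as in part 1 that differ only in $p$ cannot share a scale. Any common $\lambda$ misses one of their targets by a power of $L$.

AdaRoPE's schedule, AdaScale, has $\lambda/\lambda_0\to r^\gamma$ at a fixed reference length. For wide heads, meaning $\kappa\to\infty$ and $\lambda_0\to0$, part 1 gives exactly this form, with

$$\gamma=p/2\ \ \text{(neutral)},\qquad\gamma=p\ \ \text{(aligned)}.$$

Under the by-parts rule, a head needs no rescaling while the first term in part 2 is the larger one.

## 5 Conclusion

With slightly perturbed frequencies, the partition function of a rotary head behaves on any fixed input like that of a tree of independent rotations. Solving this tree for Gaussian keys shows how the spectrum sets the scale that a head needs.

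The results have limits. They do not cover the unperturbed geometric schedule, or weights tuned to the perturbation itself. They identify exponents of $L$, so they do not distinguish a bounded effective length from $L^{o(1)}$. The constants are not meant for present context lengths, and we have not tested the formulas on trained models.

## References

- Arguin, L.-P., Belius, D., and Harper, A. J. Maxima of a randomized Riemann zeta function, and branching random walks. *Ann. Appl. Probab.*, 2017.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Bovier, A. and Kurkova, I. Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré*, 2004.
- Bruno, G., Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. Scaling limits of long-context transformers. arXiv:2605.08505, 2026.
- Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. Critical attention scaling in long-context transformers. Preprint, 2025.
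- Derrida, B. and Gardner, E. Solution of the generalised random energy model. *J. Phys. C*, 1986.
- Fyodorov, Y. V. and Bouchaud, J.-P. Statistical mechanics of a single particle in a multiscale random potential. arXiv:0711.4006, 2007.
- Giorlandino, A. and Goldt, S. Two failure modes of deep transformers and how to avoid them. Preprint, 2025.
- Hayase, T. and Karakida, R. A unified framework for critical scaling of inverse temperature in self-attention. arXiv:2605.12697, 2026.
- Kistler, N. Derrida's random energy models. arXiv:1412.0958, 2014.
- Lyons, R. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- Pemantle, R. and Peres, Y. Domination between trees and application to an explosion problem. *Ann. Probab.*, 1994.
- Peng, B., Quesnelle, J., Fan, H., and Shippole, E. YaRN: Efficient context window extension of large language models. arXiv:2309.00071, 2023.
- Su, J., et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.
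- Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- Tian, Q., Zhu, W., Liu, X., Wang, X., and Wang, R. MrRoPE: Mixed-radix rotary position embedding. arXiv:2601.22181, 2026.
- Wang, S., Zheng, Y., Zhu, T., Chen, S., Liu, S., Zheng, S., and Li, J. AdaRoPE: Not all attention heads should rotate and scale equally. *ICML*, 2026. arXiv:2607.19363.
- Wu, X., Liu, S., and Jadbabaie, A. How data shapes RoPE frequency usage. arXiv:2607.07678, 2026.
- Zilberman, O. and Rosset, S. On the long-range decay of RoPE inner products. arXiv:2612.34444, 2026.

## A Additional Related Work

**Rotary phases.** Zilberman and Rosset (2026) use equidistribution to find the law of one logit at a random distant lag. Theorem 1 concerns all lags jointly, including the rare ones that dominate a softmax. Tian et al. (2026) view the planes as digits of a mixed-radix expansion, an intuition close to our tree. Wu et al. (2026) relate the frequencies that a head uses to the dependency widths in its data.

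**Hierarchical models.** For the logits (4), the cascade is a non-Gaussian generalized random energy model. Freezing level by level and the role of convex hulls are classical in that theory (Derrida and Gardner, 1986; Bovier and Kurkova, 2004). Lemma 4 adapts its fractional-moment and truncated second-moment methods; for the latter, see Kistler (2014). Fyodorov and Bouchaud (2007) found the same model in multiscale Gaussian potentials, and Arguin et al. (2017) found a branching structure in randomized zeta sums.

**Capacity on trees.** Lemma 2 is in the spirit of the capacity estimates of Lyons (1992) and the tree comparisons of Pemantle and Peres (1994). It needs only approximate pairwise independence within each level, which one random frequency can supply. Its loss is polynomial in $\Lambda$. A constant loss per level would instead be a power of $L$ when $m\asymp\ln L$.

## B Proofs

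### B.1 Proofs of Theorem 1 and Corollary 1

We compare both heads with one deterministic recursion. This loses a factor $\Lambda^{O(1)}$ in probability, which concentration then converts into a small additive error.

Cut the circle $\mathbb R/2\pi\mathbb Z$ into $\Lambda$ equal arcs.

**Lemma 1 (Two phases of one frequency).** *Let $\theta$ be uniform on $[\bar\theta,(1+\eta)\bar\theta]$, and let $\mathcal A,\mathcal A'$ be any two of the arcs, possibly equal. If $\eta\bar\theta t\ge\Lambda^2$, then*

$$|\Lambda\,\mathbb P(\theta t\in \mathcal A)-1|\le1/\Lambda.$$

*If also $\eta\bar\theta h\ge\Lambda^2$ and $h\le t/\Lambda^3$, then*

$$\mathbb P\big(\theta t\in \mathcal A,\ \theta(t+h)\in \mathcal A'\big)\le(1+1/\Lambda)\Lambda^{-2}.$$

**Proof.** The variable $x=\theta t$ is uniform on an interval $J$ of length $w=\eta\bar\theta t$. Counting full periods gives the first claim, with relative error at most $2\pi/w$.

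Put $\delta=h/t$, so that $\theta(t+h)=x+\delta x$. Let $\mathcal A''$ be $\mathcal A'$ enlarged by $2\pi\delta$ at each end, and let $\phi(z)=|\mathcal A\cap(\mathcal A''-z)|$. The mean of $\phi$ over the circle is $2\pi\Lambda^{-2}(1+2\delta\Lambda)$.

Consider a period $[2\pi j,2\pi(j+1))$ and any $y$ in it. The set of $x$ in this period that satisfy both conditions has measure at most $\phi(\delta y)$. Average over $y$ and sum over the periods that meet $J$. Their union has length at most $w+4\pi$, and $y\mapsto\phi(\delta y)$ is nonnegative with period $2\pi/\delta$. The probability is therefore at most

$$\Lambda^{-2}(1+2\delta\Lambda)\Big(1+\frac{4\pi}w+\frac{2\pi}{\delta w}\Big)\le\Lambda^{-2}\Big(1+\frac2{\Lambda^2}\Big)\Big(1+\frac{6\pi}{\Lambda^2}\Big).$$

The claim follows because $\Lambda\ge64$. ∎

Let $I$ be a finite interval of integers. Let $\mathcal P_1,\dots,\mathcal P_n$, with $n\le\Lambda$, be partitions of $I$ into intervals, each refining the next. Put $\mathcal P_{n+1}=\{I\}$. Blocks at different levels are regarded as distinct.

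Given functions $W_t:[\Lambda]^n\to[0,\infty)$ for $t\in I$, define a function $F_B(\xi_f,\dots,\xi_n)$ for each $B\in\mathcal P_f$ by

$$F_B=\sum_{t\in B}W_t\quad(B\in\mathcal P_1),\qquad F_B=\sum_{\substack{B'\in\mathcal P_f\\B'\subset B}}\frac1\Lambda\sum_{\xi_f}\min(1,F_{B'})\quad(B\in\mathcal P_{f+1}).$$

At level $n+1$ this is a number. Let $\mathcal C=\min(1,F_I)$ at that level.

A *labelling* assigns a random label in $[\Lambda]$ to each block of levels $1,\dots,n$, with the families at different levels independent. We use two conditions.

- **(L1)** Each label takes each value with probability between $(1-1/\Lambda)/\Lambda$ and $(1+1/\Lambda)/\Lambda$.
- **(L2)** Two blocks of one level that are more than $\Lambda^4$ places apart take each pair of values with probability at most $(1+1/\Lambda)/\Lambda^2$.

Let $\xi^t$ list the labels of the blocks containing $t$, and let $Y=\sum_tW_t(\xi^t)$.

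**Lemma 2 (Comparison).** *Under (L1), $\mathbb E\min(1,Y)\le e\,\mathcal C$. Under (L1) and (L2), $\mathbb E\min(1,Y)\ge c\,\Lambda^{-5}\mathcal C$ for an absolute constant $c>0$.*

**Proof.**

**1. Upper bound.** Let $Y_B=\sum_{t\in B}W_t(\xi^t)$. We claim that for $B\in\mathcal P_f$,

$$\mathbb E[\min(1,Y_B)\mid\text{levels}\ge f]\le(1+1/\Lambda)^{f-1}\min(1,F_B),$$

with $F_B$ evaluated at the labels of $B$ and its ancestors. For $f=1$ this is an equality.

For $B\in\mathcal P_{f+1}$, bound $\min(1,Y_B)$ by the sum of $\min(1,Y_{B'})$ over its children. Induction and (L1) bound the conditional expectation by $(1+1/\Lambda)^fF_B$. It is also at most $1$, which proves the claim. Now take $f=n+1$ and use $(1+1/\Lambda)^n\le e$.

**2. Truncation.** Put $\pi_B=\min(1,F_B)/F_B$, with $\pi_B=1$ where $F_B=0$. Let $\widetilde W_t\le W_t$ be $W_t$ multiplied by $\pi_B$ for each of the $n+1$ blocks containing $t$. Let $\widetilde W_t^{(f)}$ be its uniform average over $\xi_1,\dots,\xi_{f-1}$. For $B\in\mathcal P_f$,

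$$\sum_{t\in B}\widetilde W_t^{(f)}=\min(1,F_B)\prod_{B''\text{ strict ancestor of }B}\pi_{B''}\le1. \tag{7}$$

For $f=1$ this is the definition. The product does not depend on $\xi_f$, so averaging over $\xi_f$ and summing over siblings gives the identity at the next level. At level $n+1$ it reads $\sum_t\widetilde W_t^{(n+1)}=\mathcal C$.

Let $\Gamma=\sum_t\widetilde W_t(\xi^t)\le Y$. By (L1), $\mathcal C/4\le\mathbb E\Gamma\le e\,\mathcal C$.

**3. Second moment.** For a pair $t,t'$, let $f$ be the lowest level at which their blocks are at most $\Lambda^4$ places apart. Condition (L2) applies at every lower level, so

$$\mathbb E\big[\widetilde W_t(\xi^t)\widetilde W_{t'}(\xi^{t'})\mid\text{levels}\ge f\big]\le e\,\widetilde W^{(f)}_t(\xi^t)\,\widetilde W^{(f)}_{t'}(\xi^{t'}).$$

For fixed $t$ and $f$, these $t'$ lie in at most $2\Lambda^4+1$ blocks of $\mathcal P_f$. All lags in one such block share their labels at levels $\ge f$. By (7), the last factor therefore sums to at most $2\Lambda^4+1$. Also $\mathbb E\sum_t\widetilde W_t^{(f)}(\xi^t)\le e\,\mathcal C$ by (L1). Hence

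$$\mathbb E\Gamma^2\le e^2(n+1)(2\Lambda^4+1)\,\mathcal C.$$

If $\mathcal C=0$ there is nothing to prove. Otherwise, Cauchy–Schwarz gives

$$\mathbb E\min(1,Y)\ge\mathbb E\frac\Gamma{1+\Gamma}\ge\frac{(\mathbb E\Gamma)^2}{\mathbb E\Gamma+\mathbb E\Gamma^2}\ge c\,\Lambda^{-5}\mathcal C.\qquad∎$$

**Lemma 3 (Concentration).** *For either head, let $X$ be the log-partition function of a nonempty set of lags. Condition on the randomness of any collection of planes, and let $\mu$ be a conditional median. Then $\mathbb P(|X-\mu|\ge x)\le4e^{-x^2/(16V)}$.*

**Proof.** Regard all the randomness of plane $f$ as one coordinate $z_f$ of a product space. By convexity of log-sum-exp,

$$X(z)-X(z')\le\sum_fa_f(z)\mathbf 1\{z_f\ne z'_f\},\qquad a_f(z)=2\lambda\sum_t\alpha_t(z)|c_{t,f}|,$$

where $\alpha(z)$ is the softmax on the given set. Jensen's inequality gives $\sum_fa_f(z)^2\le4V$.

For an event $E$ in a product space, let

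$$d_E(z)=\sup_{a\ge0,\ \|a\|_2\le1}\ \inf_{z'\in E}\ \sum_fa_f\mathbf 1\{z_f\neq z_f'\}.$$

Talagrand's (1995) inequality states that $\mathbb P(E)\,\mathbb P(d_E\ge x)\le e^{-x^2/4}$. With $E=\{X\le b\}$, it gives

$$\mathbb P(X\le b)\,\mathbb P(X\ge b+x)\le e^{-x^2/(16V)}.$$

Take $b=\mu$ and $b=\mu-x$. ∎

**Proof of Theorem 1.**

**1. Windows.** Cut each dyadic shell $[T,2T)$ into *windows* of length $\max(1,T/\Lambda^3)$. There are at most $2\Lambda^4$ windows in total. The set of mixed planes is constant on each shell.

Fix a window $I$ that meets $S$. If no plane is mixed there, the two heads agree on $I$. Otherwise, condition on the frequencies of the unmixed planes, and number the mixed planes $1,\dots,n$ in increasing order of $\ell_f$. Let $\mathcal P_f$ cut $I$ into dyadic blocks of length $\max(1,\ell_f/\Lambda)$.

**2. Two labellings.** Let $t_B$ be the first lag of $B\in\mathcal P_f$. The rotary label of $B$ is the arc containing $\theta_ft_B$. The cascade label is the arc containing $U_{f,\lfloor t_B/\ell_f\rfloor}$.

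The cascade labels are uniform, and those more than $\Lambda$ places apart are independent. So they satisfy (L1) and (L2).

For the rotary labels, $t_B\ge\Lambda^3\ell_f$ gives $\eta\bar\theta_ft_B\ge\Lambda^2$. Blocks more than $\Lambda^4$ places apart have first lags at a distance $h$ with $\Lambda^3\ell_f\le h\le T/\Lambda^3$. Lemma 1 therefore gives (L1) and (L2).

**3. A common center.** Let $\tilde s_t(\xi)$ be (1) with each mixed angle replaced by the midpoint of arc $\xi_f$. For $z>0$, set

$$W_t(\xi)=z^{-1}\mathbf 1\{t\in S\}\,e^{\lambda\tilde s_t(\xi)}.$$

The number $\mathcal C$ is continuous in $z$. It equals $1$ for small $z$ and tends to $0$ as $z\to\infty$. Choose $z$ so that $\mathcal C=1/10$. This choice is the same for both heads.

Let $X$ be the log-partition function of $S\cap I$ for either head. Since $\theta_f\ell_f\le4$, rounding moves each angle by at most $(4+\pi)/\Lambda$. By the choice of $\Lambda$, it moves each scaled logit by at most $8$. Thus $|X-\ln z-\ln Y|\le8$.

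The upper bound in Lemma 2 gives $\mathbb P(Y\ge1)\le e/10<1/2$. So a median $\mu$ of $X$ satisfies

$$\mu\le\ln z+8. \tag{8}$$

The lower bound gives $\mathbb E\min(1,Y)\ge2\delta$ with $\delta=c\Lambda^{-5}/20$, and hence $\mathbb P(Y\ge\delta)\ge\delta$. Comparing this with Lemma 3,

$$\mu\ge\ln z-8+\ln\delta-4\sqrt{V\ln(4/\delta)}.$$

**4. Summing over windows.** Apply Lemma 3 once more, taking $C$ large enough. Each head satisfies $|X-\ln z|\le\epsilon/2$ except with probability $\Lambda^{-7}$. Remove the conditioning and take a union bound over both heads and all windows. The total failure probability is at most $4\Lambda^{-3}\le\Lambda^{-2}$. Outside this event, the two partition functions agree within a factor $e^\epsilon$ on each window, and therefore on $S$. ∎

**Proof of Corollary 1.** For part 1, apply Theorem 1 at $\lambda$ and $\beta\lambda$ and use (3).

For part 2, label the slower head using the partitions of the original head. On each window meeting $S$, the mixed planes, the functions $W_t$ and the number $z$ are unchanged. The rounding bound and (L1) still hold, and (8) used nothing else. Except with probability $\Lambda^{-7}$ each, the slower head has $X\le\ln z+\epsilon/2$ and the original has $X\ge\ln z-\epsilon/2$. Sum over windows as before. ∎

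### B.2 Proof of Theorem 2

Absorb $\lambda$ into $A_f$ and $\sigma$, so that $\lambda=1$. Fix a shell $[T,2T)$ and put $u=\ln T$. Number its mixed planes $1,\dots,n$ in increasing order of $\ell_f$. Set

$$v_0=0,\qquad v_j=\ln\ell_j\ \ (1\le j\le n),\qquad v_{n+1}=u,\qquad h_j=v_{j+1}-v_j.$$

Let $X_{0,t}=\sigma g_t$ and $X_{j,t}=A_j\cos(U_{j,\lfloor t/\ell_j\rfloor}+\varphi_j)$. Level $j$ is thus redrawn on each block of length $e^{v_j}$. Let $\Psi_j$ be its log-moment generating function, and let $D_j(\tau)=\tau\Psi_j'(\tau)-\Psi_j(\tau)$. Explicitly, $D_0(\tau)=\tau^2\sigma^2/2$ and $D_j(\tau)=D(\tau A_j)$ for $j\ge1$.

We have $\Psi_0''=\sigma^2$, $0\le\Psi_j''\le A_j^2$, and $D_j'=\tau\Psi_j''$. Define

$$\Delta_\tau(k)=u-v_k+\sum_{j<k}D_j(\tau),\qquad\Delta_\tau=\min_{0\le k\le n+1}\Delta_\tau(k),\qquad P=u+\int_0^1\frac{\Delta_\tau}{\tau^2}\,d\tau.$$

**Lemma 4 (Free energy of the cascade).** *Let $Y=\sum_{t\in[T,2T)}\exp(\sum_{j=0}^nX_{j,t})$. With probability at least $1-\Lambda^{-2}$, $\ln Y=P+O_K(N^{3/4})$.*

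**Proof.** The function $\ln Y$ is $\sigma$-Lipschitz in $g$, and redrawing plane $j$ changes it by at most $2A_j$. Apply the Gaussian and bounded-difference bounds on moment generating functions in turn (Boucheron et al., 2013). They give

$$\mathbb P\big(\pm(\ln Y-\mathbb E\ln Y)\ge x\big)\le e^{-x^2/(2KN)}. \tag{9}$$

Since $\ln\Lambda\le\sqrt N$, it suffices to estimate $\mathbb E\ln Y$. If $u=0$, then $\mathbb E\ln Y=P=0$. Assume $u>0$, so that $v_n<u$.

**1. A temperature for each level.** Let $k(\tau)$ be the largest minimizer of $\Delta_\tau(\cdot)$. For $k<k'$, the difference $\Delta_\tau(k')-\Delta_\tau(k)$ is continuous and nondecreasing in $\tau$. Hence $k(\tau)$ is nonincreasing and left-continuous. It equals $n+1$ for small $\tau$. Put

$$\zeta_j=\max\{\tau\in(0,1]:k(\tau)>j\},\qquad d_j=D_j(\zeta_j).$$

Then $1\ge\zeta_0\ge\dots\ge\zeta_n>0$, and for $\tau\le1$,

$$\Delta_\tau=\sum_j\big[D_j(\tau)\mathbf 1\{\tau\le\zeta_j\}+h_j\mathbf 1\{\tau>\zeta_j\}\big].$$

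Since $(\Psi_j/\tau)'=D_j/\tau^2$ and $\Psi_j'(0)=0$, integration gives

$$P=\sum_j\frac{h_j+\Psi_j(\zeta_j)}{\zeta_j}. \tag{10}$$

Consider a maximal run $k_1\le j<k_2$ on which $\zeta_j$ takes one value $\tau$. Then $k(\tau)=k_2$, so $\sum_{k\le j<k_2}(h_j-d_j)\ge0$ for every $k$ in the run. If $\tau<1$, then $k_1$ is a minimizer just above $\tau$, and hence at $\tau$. In that case the sum over the whole run is zero.

Summing over runs, and substituting $\Psi_j(\zeta_j)=\zeta_j\Psi'_j(\zeta_j)-d_j$ in (10), we obtain

$$\sum_{j\ge k}d_j\le u-v_k\quad\text{for all }k,\qquad P=u+\sum_j\big(\Psi_j'(\zeta_j)-d_j\big). \tag{11}$$

**2. Upper bound.** Let $Y_j$ be the sum of $\exp(\sum_{i<j}X_{i,t})$ over a block of length $e^{v_j}$. Thus $Y_0=1$ and $Y_{n+1}=Y$. Each $Y_{j+1}$ is a sum of $e^{h_j}$ terms distributed as $e^{X_j}Y_j$, with independent factors.

Write $\|Y\|_\zeta=(\mathbb EY^\zeta)^{1/\zeta}$. Subadditivity of $x^{\zeta_j}$ gives

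$$\|Y_{j+1}\|_{\zeta_j}\le e^{(h_j+\Psi_j(\zeta_j))/\zeta_j}\,\|Y_j\|_{\zeta_j}.$$

Also $\|Y_j\|_{\zeta_j}\le\|Y_j\|_{\zeta_{j-1}}$ for $j\ge1$. By (10), $\mathbb E\ln Y\le\ln\|Y\|_{\zeta_n}\le P$.

**3. Lower bound.** Put $R=2\sqrt{KN}$ and

$$\rho_{t,k}=\exp\sum_{j\ge k}\big(\zeta_jX_{j,t}-\Psi_j(\zeta_j)\big),\qquad\rho_t=\rho_{t,0}.$$

Let $\Omega_t$ be the event that

$$\ln\rho_{t,k}\le u-v_k+R\ \text{ for all }k,\qquad\text{and}\qquad\sum_jX_{j,t}-\ln\rho_t\ge P-u-R.$$

Under the measure with density $\rho_t$, the $X_{j,t}$ are independent, with means $\Psi_j'(\zeta_j)$ and total variance at most $KN$. By (11), Kolmogorov's maximal inequality bounds the failure probability of the first condition by $1/4$. Chebyshev's inequality does the same for the second. So $M=e^{-u}\sum_t\rho_t\mathbf 1_{\Omega_t}$ satisfies

$$\mathbb EM\ge\tfrac12,\qquad Y\ge e^{P-R}M.$$

Suppose the lowest level at which $t$ and $t'$ share a block is $k$. Then $\rho_{t'}/\rho_{t',k}$ has mean one and is independent of $\rho_t$. Therefore

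$$\mathbb E[\rho_t\mathbf 1_{\Omega_t}\rho_{t'}\mathbf 1_{\Omega_{t'}}]\le e^{u-v_k+R}.$$

There are at most $e^{u+v_k}$ such pairs, so $\mathbb EM^2\le(n+2)e^R$. The Paley–Zygmund inequality gives

$$\mathbb P(\ln Y\ge P-R-\ln4)\ge\frac{e^{-R}}{16(n+2)}.$$

Comparing this with (9),

$$\mathbb E\ln Y\ge P-R-\ln4-\sqrt{2KN\big(R+\ln(16n+32)\big)}=P-O_K(N^{3/4}).\qquad∎$$

**Proof of Theorem 2.** Condition on $g$ and apply Theorem 1 to each shell, with $y_t=\sigma g_t$. Its error is $O_K(N^{3/4})$. There are at most $2\Lambda$ shells, so Theorem 1 and Lemma 4 hold on all of them with probability at least $1-4/\Lambda$.

**1. Unmixed planes.** Mixed planes have $u_f<u$, and unmixed planes have $u_f>u-4\ln\Lambda$. If $u_f\ge u+\ln\Lambda$, then $\theta_ft\le4/\Lambda$ on the shell. Such planes contribute $\sum A_f\cos\varphi_f+O(1)$ to each logit. The remaining unmixed planes have total amplitude at most $5\omega$. Hence

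$$\ln Z^{\rm c}_{[T,2T)}=\ln Y+\sum_{u_f\ge u}A_f\cos\varphi_f+O(1+\omega).$$

**2. The integral.** The quantity $u-\Delta_\tau$ equals (5) with only the mixed planes kept and with $\ln\ell_f$ in place of $u_f$. Since $\ln\ell_f\ge u_f$, it is at least $H_\tau(u)$. Conversely, for $v\le u$, every plane with $u_f<v-4\ln\Lambda$ is mixed and has $\ln\ell_f<v$. Therefore

$$0\le(u-H_\tau(u))-\Delta_\tau\le4\ln\Lambda.$$

Both $u-H_\tau(u)$ and $\Delta_\tau$ lie in $[0,\tau^2KN/2]$. Their integrals against $\tau^{-2}$ thus differ by at most

$$\int_0^\infty\min\Big\{\frac{KN}2,\frac{4\ln\Lambda}{\tau^2}\Big\}\,d\tau=O_K(N^{3/4}).$$

This proves the formula for each shell.

**3. The whole context.** The logarithm of $Z$ is within $O(\ln N)$ of that of its largest shell. The function $H_\tau(u)$ is nondecreasing and $1$-Lipschitz in $u$. By the same integral bound, moving $u$ by at most $\ln2$ changes $\Phi_1(u)$ by $O_K(\sqrt N+\omega)$. So the maximum over shells can be replaced by the maximum over $[0,N]$. ∎

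### B.3 Proofs of Corollaries 2–4

**Proof of Corollary 2.** For a neutral head, the middle term of (6) equals $\lambda\sum_fA_f\cos\varphi_f+o(N)$, uniformly in $u$. The other two terms are nondecreasing in $u$. Theorem 2 gives

$$\ln Z(\lambda)=N+\lambda\sum_fA_f\cos\varphi_f+\lambda\int_0^\lambda\frac{N-H_\tau(N)}{\tau^2}\,d\tau+o(N).$$

Substituting in (3) proves the formula for $\beta\ne1$. Its right side is a weighted average of $H_\tau(N)$ between $\lambda$ and $\beta\lambda$.

Since $0\le D'(a)\le a$, we have $|H_\tau(N)-H_\lambda(N)|=O(N)\,|\tau^2-\lambda^2|$. For $\beta=1$, use $\mathcal E_{1+\delta}\le\mathcal E_1\le\mathcal E_{1-\delta}$, and let $L\to\infty$ and then $\delta\to0$. ∎

**Proof of Corollary 3.** Let $m(u)=\#\{f:u_f<u\}$. The convergence $m(xN)/N\to\nu(x)$ is uniform, because the functions are monotone and the limit is continuous. Part 1 follows from Corollary 2.

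For part 2, let $\nu^*(a)=\max_x[ax-\nu(x)]$. Then $\chi(\lambda)=D(\lambda)\,\nu^*(1/D(\lambda))$, and $D$ maps onto $(0,\infty)$. For $a\le0$ we have $\nu^*(a)=0$, because $\nu\ge0=\nu(0)$. So $\chi$ and $\nu^*$ determine each other. By Legendre duality, so do $\nu^*$ and the greatest convex minorant of $\nu$.

For part 3, taking $v=u$ in (5) gives $u-H_\tau(u)\le D(\tau)m(u)$. Since $\lambda\int_0^\lambda D(\tau)\tau^{-2}d\tau=\psi(\lambda)$,

$$\Phi_\lambda(u)\le\lambda m+u-G(\lambda)m(u). \tag{12}$$

For $\tau\le\lambda$ we have $D(\tau)\le G(\lambda)$. As $\nu$ is nondecreasing, $x_*$ also maximizes $x-D(\tau)\nu(x)$ on $[0,x_*]$. By dominated convergence, (12) is an equality up to $o(N)$ at $u=x_*N$.

Fix $\delta>0$. Since $x_*$ is the unique maximizer, there is $c_\delta>0$ such that every shell with $|u/N-x_*|\ge\delta$ has mass at most $L^{-c_\delta}Z$, with probability tending to one. There are only $O(N)$ shells. ∎

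**Proof of Corollary 4.** For part 1, measure log-lengths in units of $N_0$. After extension, Corollary 3 leads to maximizing $x-\kappa ax^p$ over $[0,r]$. Here $a=D(\lambda)/r^p$ in the neutral case and $a=G(\lambda)/r^p$ in the aligned case. The maximizer is

$$\min\{r,\ (p\kappa a)^{-1/(p-1)}\},$$

and the maximum value is strictly decreasing in $a$.

Before extension the problem is the same, with $r=1$ and $\lambda=\lambda_0$. By hypothesis its maximizer is below $1$. So the value, or the maximizer, is preserved exactly when $a$ is unchanged.

For part 2, every extension is neutral, so Corollary 2 applies. Let $u_f'\ge u_f$ be the new spectrum. For $v\le N_0$, we have $\{f:u_f'<v\}\subset\{f:u_f<v\}$. For $v=N$, we have $\{f:u'_f<N\}\subset\{f:u_f<N_0\}$. Inserting these cuts in (5) gives the stated expression as a lower bound.

Under the by-parts rule, the first inclusion is an equality, and $\{f:u_f'<v\}=\{f:u_f<N_0\}$ for all $v\in[N_0,N]$. So the bound is attained. ∎
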